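# Coupling ranks with Gaussian processes: near-optimal rates for regular copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian coupling is constructed for the empirical copula process of a random sample with continuous margins, in any fixed dimension $d$. Suppose that the conditional densities of the copula are Lipschitz in Hellinger distance on the logit scale, as they are in several standard families with unbounded density. The uniform error is then of order at most $n^{-1/2}(\log n)^{d+5/2}$, whereas earlier couplings do not go below $n^{-1/4}$. Under a Hölder condition of order $\gamma\le1$, the error is at most $n^{-\gamma/2}$ up to logarithms, and this exponent is optimal for every $\gamma$. The construction ranks one coordinate at a time and replaces the sample after each step. It is applied to rank-based wavelet estimators and to goodness-of-fit statistics.

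*Key words:* Copulas; Empirical processes; Ranks; Strong approximation; Wavelets.

## 1 Introduction

Inference about a copula is usually based on ranks, whose law does not depend on the margins. The rank vectors are not independent, however, so results for random samples do not apply to them directly.

Let $X_1,\dots,X_n$ be a random sample from a distribution on $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$. The copula $C$ is the distribution function of the unobservable vectors $U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$. Let $R_i$ be the vector of componentwise ranks of $X_i$. For $u\in[0,1]^d$, set
$$C_n(u)=\frac1n\sum_{i=1}^n\mathbf 1(R_i/n\le u),\qquad G_n(u)=\frac1n\sum_{i=1}^n\mathbf 1(U_i\le u).$$
The empirical copula process is $\mathbb C_n=\sqrt n(C_n-C)$. Its counterpart for known margins is $\alpha_n=\sqrt n(G_n-C)$.

Genest, Masiello and Tribouley (2008) estimate the density $c$ of $C$ from the wavelet coefficients of $C_n$, which they compare with those of $G_n$. Ranking moves each observation by about $n^{-1/2}$. Their comparison therefore needs a smooth wavelet whose support is much wider than $n^{-1/2}$, and it does not cover the histogram from which their algorithm starts.

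The same displacement limits what is known about $\mathbb C_n$. Let $\|\cdot\|$ be the supremum norm and $\dot C_j$ the $j$th partial derivative of $C$. For a function $f$ on the cube, write $f_j(t)=f(1,\dots,1,t,1,\dots,1)$ for its $j$th margin, and put
$$\mathcal Df(u)=f(u)-\sum_{j=1}^d\dot C_j(u)f_j(u_j).$$
Under conditions on the second derivatives of $C$, one has almost surely
$$\|\mathbb C_n-\mathcal D\alpha_n\|=O\{n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}\};\tag{1}$$
see Stute (1984), Tsukahara (2005) and Segers (2012). The exponent $1/4$ in (1) cannot be improved (Deheuvels, 2009).

The purpose of this paper is to show that this barrier comes from comparing the ranks with the very sample that produced them. For copulas with Hellinger–Lipschitz conditional densities, as defined in Section 4, there is *another* random sample from $C$ for which (1) holds with remainder $n^{-1/2}(\log n)^{d+5/2}$. There is also a copy of the Gaussian limit of $\mathbb C_n$ within the same distance. Up to the power of the logarithm, this is the analogue for multivariate ranks of the theorem of Komlós, Major and Tusnády (1975).

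Section 2 recalls the tools that are needed, and Section 3 describes the construction. The regularity classes are defined in Section 4. The results are stated in Section 5 and illustrated in Section 6. The main proofs are in the Appendix.

Gaussian couplings for $\mathbb C_n$ were given earlier by Deheuvels et al. (2006), Deheuvels (2009) and Bouzebda and Zari (2013). They rest on linearizations such as (1) and inherit the remainder. They do apply to some copulas that the present condition excludes, since it bears on the density. The wavelet approach was extended to thresholding by Autin et al. (2010) and to testing by Gayraud and Tribouley (2009). For known margins, Tusnády (1977) obtained the rate $n^{-1/2}(\log n)^2$ for the uniform law on the square; Cattaneo et al. (2026) review the multivariate results. The coupling for independent points that serves as a tool below (Lemma 1) combines the martingale embedding method of Eldan et al. (2020) with a dyadic decomposition of orthants. Such decompositions are classical, and a recent use is in Bonnerjee and Karmakar (2026). The contribution of this paper is the passage to ranks.

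The resulting approximation has three useful features.

1. Its exponent is optimal on each of the regularity classes considered.
2. It is uniform on the closed cube and allows for tail dependence.
3. In the Lipschitz case, it describes rank-based wavelet estimators jointly at all levels, down to cells that hold a polylogarithmic number of points on average.

## 2 Strong approximation in a nutshell

A *$C$-bridge* is a continuous centered Gaussian process $\mathbb B$ on $[0,1]^d$ with covariance $C(u\wedge v)-C(u)C(v)$. For smooth $C$, the weak limit of $\mathbb C_n$ is $\mathcal D\mathbb B$. A strong approximation is a joint law for the sample and for $\mathbb B$ under which $\|\mathbb C_n-\mathcal D\mathbb B\|$ is small.

Couplings can be *glued*. Given laws for $(X,Y)$ and $(Y,Z)$ on Polish spaces with the same law for $Y$, one may draw $Z$ from its conditional law given $Y$. The probability space is enlarged in this way whenever necessary.

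The following published results will be used.

**(F1)** (Csörgő and Révész, 1978.) Let $\zeta_1<\dots<\zeta_n$ be uniform order statistics. There is a standard Brownian bridge $\beta$ such that, for all $x>0$ and some positive absolute constants $K_1,K_2,K_3$,
$$\Pr\Big\{\max_{k\le n}|k-n\zeta_k-\sqrt n\,\beta(k/n)|>K_1\log n+x\Big\}\le K_2e^{-K_3x}.$$

**(F2)** (See van de Geer, 1995.) If a locally square-integrable martingale $M$ starts at $0$ and has jumps bounded by $J\ge0$, then
$$\Pr(\sup_t|M_t|\ge x,\ \langle M\rangle_\infty\le v)\le2\exp[-x^2/\{2(v+Jx)\}].$$

**(F3)** (Tropp, 2012.) Let $H_1,\dots,H_n$ be independent centered symmetric $p\times p$ matrices with $\|H_i\|_{\rm op}\le J$ and $\|\sum_i EH_i^2\|_{\rm op}\le v$. Then
$$\Pr\Big(\Big\|\sum_iH_i\Big\|_{\rm op}\ge x\Big)\le2p\exp[-x^2/\{2(v+Jx/3)\}].$$

The first result is the model for what follows. The univariate quantile process also has a linearization error of order about $n^{-1/4}$ (Kiefer, 1970), and (F1) avoids it by working with the sorted sample. A multivariate sample, however, can only be sorted along one coordinate.

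## 3 Coupling procedure

For $t\in[0,1)$, let $\xi_j(t)$ be the $\lfloor nt\rfloor$th smallest of $U_{1j},\dots,U_{nj}$, with $\xi_j(t)=0$ if $t<1/n$. Set $\xi_j(1)=1$, and define
$$T_jf(u)=f(u_1,\dots,u_{j-1},\xi_j(u_j),u_{j+1},\dots,u_d).$$
The operators $T_1,\dots,T_d$ commute. Almost surely,
$$G_{nj}\{\xi_j(t)\}=\lfloor nt\rfloor/n,\qquad C_n=T_1\cdots T_dG_n.\tag{2}$$

The aim is to couple $T_1\cdots T_d\alpha_n$ with a $C$-bridge. Start from the sample $U_1,\dots,U_n$ and repeat the following steps for $j=1,\dots,d$.

1. Sort the current sample along coordinate $j$. Given the sorted values, the vectors of remaining coordinates are independent.
2. Use this independence and (F1) to couple the empirical process of the current sample, ranked in coordinate $j$ only, with a $C$-bridge.
3. Couple this bridge with the *unranked* empirical process of a new random sample from $C$.
4. Make the new sample the current one.

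Step 3 restores the independence that ranking destroyed. Moreover, ranking one coordinate does not change the other margins. In the coordinates not yet treated, the new sample thus has nearly the same quantiles as the original one, and the errors of the $d$ rounds remain of the same order.

## 4 Mathematical framework

Assume that $C$ has a density $c$. For $t\in(0,1)$, let $c^j_t$ be the conditional density of the other $d-1$ coordinates given that the $j$th equals $t$. Because the margins are uniform, this is the section of $c$ at $u_j=t$. Let $\ell(t)=\log\{t/(1-t)\}$.

For $\gamma\in(0,1]$ and $M>0$, say that $C\in\mathcal H(\gamma,M)$ if the conditional densities can be chosen so that
$$\Big\|\sqrt{c_s^j}-\sqrt{c_t^j}\Big\|_2\le M|\ell(s)-\ell(t)|^\gamma,\qquad s,t\in(0,1),\quad j=1,\dots,d.\tag{3}$$
The logit scale leaves room for peaks at the boundary. The density need not be bounded, positive or square-integrable.

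By the Cauchy–Schwarz inequality, $\|c_s^j-c_t^j\|_1$ is at most twice the left side of (3). Hence $\dot C_j(u)$ exists when $0<u_j<1$, and it is the distribution function of $c^j_{u_j}$ evaluated at the other coordinates. Set $\dot C_j(u)=0$ when $u_j\in\{0,1\}$. Then $\|\mathcal Df\|\le(d+1)\|f\|$.

Throughout, $n\ge3$ and
$$L=\log n,\qquad \varepsilon_n=L^{d+5/2}n^{-1/2}+L^2n^{-\gamma/2}.$$

## 5 Optimality results

**Theorem 1.** *Fix $d\ge2$, $\gamma\in(0,1]$, $M>0$ and $a\ge1$. There is a constant $K$, depending only on these quantities, with the following property. For every $n\ge3$ and $C\in\mathcal H(\gamma,M)$, one can construct, jointly with the data, a $C$-bridge $\mathbb B_n$ and a random sample $U_1^*,\dots,U_n^*$ from $C$, with empirical process $\alpha_n^*$, such that*
$$\Pr\big(\|\mathbb C_n-\mathcal D\mathbb B_n\|\vee\|\mathbb C_n-\mathcal D\alpha_n^*\|>K\varepsilon_n\big)\le Kn^{-a}.$$

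Take $a=2$ and glue these couplings to one infinite sequence of observations. Both errors are then $O(\varepsilon_n)$ almost surely. The bridges for different $n$ are not claimed to be jointly Gaussian.

To assess the rate, let $W_n(C)$ be the infimum of $E\|\mathbb C_n-\mathcal D\mathbb B\|$ over all couplings of the data with a $C$-bridge.

**Theorem 2.** *For every $d\ge2$, $\gamma\in(0,1]$ and $M>0$, there are constants $k,K>0$ such that, for all large $n$,*
$$k\,n^{-\gamma/2}\le\sup_{C\in\mathcal H(\gamma,M)}W_n(C)\le K\varepsilon_n.$$

Thus the best possible rate on $\mathcal H(\gamma,M)$ is $n^{-\gamma/2}$, up to logarithms.

Now turn to wavelets. Let $\phi$ be a left-continuous scaling function with compact support and bounded variation; the Haar function qualifies. For $m\in\mathbb N^d$ and $k\in\mathbb Z^d$, put
$$\phi_{mk}(u)=\prod_{j=1}^d2^{m_j/2}\phi(2^{m_j}u_j-k_j),\qquad |m|=m_1+\dots+m_d.$$
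On the cube, $\phi_{mk}(u)=\mu_{mk}\{v:v\ge u\}$ for a signed product measure $\mu_{mk}$ on $[0,1]^d$. Define
$$\Pi_mf=\sum_k\Big(\int f\,d\mu_{mk}\Big)\phi_{mk}.$$
By Fubini's theorem, $c_m=\Pi_mC$ is the trend of $c$ at level $m$, and $\tilde c_m=\Pi_mC_n$ is its rank-based estimator. For $d=2$ and $m_1=m_2$, it is the estimator studied by Genest et al. (2008). Let $\hat c_m^*$ be the estimator computed directly from $U_1^*,\dots,U_n^*$, without ranking.

**Corollary 1.** *Let $C\in\mathcal H(1,M)$. With probability at least $1-Kn^{-a}$, simultaneously for all $m$,*
$$\|\tilde c_m-c_m-n^{-1/2}\Pi_m\mathcal D\mathbb B_n\|\le K2^{|m|}L^{d+5/2}/n.$$
*If in addition $c$ is Lipschitz on $[0,1]^d$, then also*
$$\|\tilde c_m-\hat c_m^*\|\le K\big\{2^{|m|}L^{d+5/2}/n+(2^{\max_jm_j}L/n)^{1/2}\big\}.$$
*Here $K$ also depends on $\phi$ and, in the second bound, on the Lipschitz constant.*

The first error is negligible relative to the usual sampling error $(2^{|m|}/n)^{1/2}$ whenever $2^{|m|}\ll n/L^{2d+5}$. The same argument with a coupling of accuracy $n^{-1/4}$ would stop at $2^{|m|}\approx\sqrt n$.

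For $d=2$ and $m_1=m_2$, the square of the second bound matches, up to logarithms, the bound in Theorem 1 of Genest et al. (2008). For these regular densities and the new comparison sample, it holds in supremum norm, at every level and without differentiability of $\phi$.

**Corollary 2.** *Let $C\in\mathcal H(\gamma,M)$ and $x_0>0$. There is a constant $K$, depending on $C$ and $x_0$, such that for every seminorm $\Psi$ with $\Psi(f)\le\|f\|$,*
$$\sup_{x\ge x_0}\big|\Pr\{\Psi(\mathbb C_n)\le x\}-\Pr\{\Psi(\mathcal D\mathbb B)\le x\}\big|\le K\varepsilon_n.$$

For $\gamma=1$, asymptotic Kolmogorov–Smirnov and Cramér–von Mises tests of a fully specified copula therefore have level error $O(n^{-1/2}L^{d+5/2})$.

## 6 Illustrations

Condition (3) is easy to check in the standard families, in every dimension.

*Densities without peaks.* If $c$ is Hölder of order $\gamma$ on the closed cube and bounded away from zero, then (3) holds, because $|s-t|\le|\ell(s)-\ell(t)|$. Frank copulas with positive parameter are examples with $\gamma=1$.

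*Clayton and Gumbel copulas.* If $c$ is positive and smooth on the open cube, and $u_j(1-u_j)|\partial_j\log c|$ is bounded for each $j$, then Minkowski's inequality gives (3) with $\gamma=1$. For the Clayton copula with parameter $\theta>0$,
$$\log c=\text{const}-(1+\theta)\sum_j\log u_j-(d+1/\theta)\log\Big(\sum_ju_j^{-\theta}-d+1\Big),$$
so that $u_j|\partial_j\log c|\le2+(d+1)\theta$.

For the Gumbel copula with $\theta\ge1$, put $x_j=-\log u_j$ and $s=(\sum_j x_j^\theta)^{1/\theta}$. Repeated differentiation of the generator gives
$$c=e^{\sum_j x_j-s}\,s^{-d\theta}p(s)\prod_jx_j^{\theta-1},$$
where $p$ is a polynomial of degree $d$ with nonnegative coefficients. As $s\ge x_j$ and $0\le\partial s/\partial x_j\le1$, one gets $|\partial\log c/\partial x_j|\le1+K/x_j$. The criterion follows from $1-u_j\le\min(1,x_j)$.

*Nonsingular Gaussian and Student copulas.* The Hellinger distance can be computed on the original scale. In the Gaussian case, the conditional laws given that one coordinate equals $x$ form a normal location family. The distance is thus at most $K|x-x'|$. The logit of the normal distribution function has a derivative bounded away from zero, so (3) holds with $\gamma=1$.

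In the Student case with $\nu$ degrees of freedom, the conditional law is that of $bx+(\nu+x^2)^{1/2}Y$, for a fixed vector $b$ and a fixed Student vector $Y$. The derivative in $x$ of its root density has $L^2$ norm at most $K(\nu+x^2)^{-1/2}$. The logit of the marginal distribution function has a positive derivative which is asymptotic to $\nu/|x|$. Again, (3) holds with $\gamma=1$.

The Clayton, Gumbel ($\theta>1$) and Student copulas are tail dependent, so their densities are not square-integrable (Beare, 2010). They motivate the work of Genest et al. (2008) but lie outside its assumptions. Theorem 1 covers them at its fastest rate.

## 7 Discussion

For copulas in $\mathcal H(1,M)$, ranks can be approximated by a Gaussian process as accurately as a univariate random sample, up to logarithms. On the rougher classes, the obstruction exhibited in the proof of Theorem 2 is a bias of $C_n$, which no coupling can remove.

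Three questions remain open. The power of the logarithm has not been optimized. It is not known whether the second-derivative conditions behind (1) suffice for the rate obtained here. Finally, the argument uses the independence of the observations and does not cover time series or estimated residuals.

## Appendix

Fix $a\ge1$ and $C\in\mathcal H(\gamma,M)$. The letter $K$ denotes constants that depend only on $a,d,\gamma,M$ and may change from line to line. "With high probability" (whp) means outside an event of probability at most $Kn^{-a}$. Theorem 1 rests on two propositions.

**Proposition 1.** *(i) The sample can be coupled with a $C$-bridge $\mathbb B$ so that $\|\alpha_n-\mathbb B\|\le K\varepsilon_n$ whp. (ii) For each $j$, it can also be coupled with a $C$-bridge $\mathbb B$ so that $\|T_j\alpha_n-\mathbb B\|\le K\varepsilon_n$ whp.*

**Proposition 2.** *Whp, $\|\mathbb C_n-\mathcal D(T_1\cdots T_d\alpha_n)\|\le KL^2n^{-\gamma/2}$.*

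### A.1 Preliminary bounds

Put
$$r=(L/n)^{1/2},\qquad\kappa=n^{(1-\gamma)/2},\qquad\sigma(t)=\sqrt{t(1-t)},\qquad\omega(t)=\frac r{\sigma(t)+r}.$$
Then $\sqrt n\,\varepsilon_n=L^{d+5/2}+L^2\kappa$. Direct integration gives $\int_0^1\omega^2\le KLr^2$. With Jensen's inequality, one obtains
$$n\int_0^1\omega^{2\gamma}\le KL^2\kappa^2,\qquad nr^{1+\gamma}\le L\kappa.\tag{4}$$

Apply Bernstein's inequality to the intervals with endpoints in $\{0,1/n,\dots,1\}$ and use monotonicity. Whp, for all $j$ and all intervals $I\subset[0,1]$,
$$\big|G_{nj}(I)-|I|\big|\le K(r|I|^{1/2}+r^2),\tag{5}$$
where $G_{nj}(I)$ is the empirical mass of $I$.

Suppose that $u$ and $v$ differ only in coordinate $j$, and let $I=(u_j\wedge v_j,u_j\vee v_j]$. Under (5),
$$|\alpha_n(u)-\alpha_n(v)|\le\sqrt n\,\{G_{nj}(I)+|I|\}\le K\sqrt n\,[\min\{G_{nj}(I),|I|\}+r^2].\tag{6}$$
A $C$-bridge satisfies $E\{\mathbb B(u)-\mathbb B(v)\}^2\le\sum_j|u_j-v_j|$. Dudley's entropy bound and Gaussian concentration thus give $E\|\mathbb B\|^2\le K$ and, whp,
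$$\sup\{|\mathbb B(u)-\mathbb B(v)|:\max_j|u_j-v_j|\le1/n\}\le Kr.\tag{7}$$

Write $s\sim t$ when $|s-t|\le Kr\{\sigma(s)+r\}$. Since $|\sigma^2(s)-\sigma^2(t)|\le|s-t|$, the numbers $\sigma(s)+r$ and $\sigma(t)+r$ are then comparable. The relation is therefore symmetric and transitive, up to a change of $K$. Applying (5) to $[0,t]$ and $(t,1]$ gives $G_{nj}(t)\sim t$. By (2), $\xi_j(t)\sim t$ as well, uniformly in $t$.

For $s\sim t$ in $(0,1)$,
$$\Big\|\sqrt{c_s^j}-\sqrt{c_t^j}\Big\|_2+\|c_s^j-c_t^j\|_1\le K\omega(s)^\gamma.\tag{8}$$
Indeed, if $\sigma(s)$ exceeds a large enough multiple of $r$, then $|s-t|\le\sigma^2(s)/2$. As $\ell'=\sigma^{-2}$, it follows that $|\ell(s)-\ell(t)|\le2|s-t|/\sigma^2(s)\le K\omega(s)$, and (3) applies. Otherwise $\omega(s)$ is bounded below and (8) is trivial.

### A.2 Proof of Theorem 1

The following claim is proved by induction on $j=0,\dots,d$: there is a random sample from $C$ whose empirical process $\alpha^{(j)}$ satisfies
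$$\|T_1\cdots T_j\alpha_n-\alpha^{(j)}\|\le K\varepsilon_n\quad\text{whp}.\tag{9}$$
For $j=0$, take the original sample.

Assume (9) at stage $j-1$, and mark with a prime the objects attached to the sample obtained at that stage. Because $\xi_i(1)=1$ for all $i$, the $j$th margin of $T_1\cdots T_{j-1}\alpha_n$ is that of $\alpha_n$. Hence, whp,
$$\|G_{nj}-G'_{nj}\|\le K\varepsilon_n/\sqrt n.$$
By (2), $G'_{nj}\{\xi'_j(t)\}=G_{nj}\{\xi_j(t)\}$. The half-open interval $I$ between $\xi_j(t)$ and $\xi_j'(t)$ therefore satisfies
$$G'_{nj}(I)=\big|G'_{nj}\{\xi_j(t)\}-G_{nj}\{\xi_j(t)\}\big|\le K\varepsilon_n/\sqrt n.$$
Inequality (6) for the primed sample now yields $\|T_j\alpha'_n-T'_j\alpha'_n\|\le K\varepsilon_n$ whp. As $T_j$ does not increase the supremum norm,
$$\|T_1\cdots T_j\alpha_n-T_j'\alpha_n'\|\le K\varepsilon_n\quad\text{whp}.$$

The process $T_j'\alpha_n'$ depends on the primed sample only. By Proposition 1(ii), glue to that sample a bridge $\mathbb B^{(j)}$ which is whp within $K\varepsilon_n$ of $T'_j\alpha'_n$. By Proposition 1(i), glue to $\mathbb B^{(j)}$ a sample whose empirical process $\alpha^{(j)}$ is whp within $K\varepsilon_n$ of it. This proves (9).

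Take $\mathbb B_n=\mathbb B^{(d)}$ and $\alpha_n^*=\alpha^{(d)}$. The theorem follows from Proposition 2 and the boundedness of $\mathcal D$. ∎

### A.3 Proof of Proposition 1

The next lemma, proved in Section A.5, deals with independent points.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent random points of $\{1,\dots,n\}^d$ with arbitrary laws, and let*
$$S(k)=\sum_{i=1}^n\{\mathbf 1(Y_i\le k)-\Pr(Y_i\le k)\},\qquad k\in\{1,\dots,n\}^d.$$
*They can be coupled with a centered Gaussian vector $Z$ having the covariance of $S$, so that $\max_k|S(k)-Z(k)|\le KL^{d+5/2}$ whp. The constants depend only on $a$ and $d$, and the coupling depends measurably on the laws of the $Y_i$.*

For part (i), apply the lemma to $Y_i=\lceil nU_i\rceil$. The vector $Z/\sqrt n$ is distributed as a $C$-bridge on the grid of mesh $1/n$. Extend it to the cube by gluing, and use (6) and (7).

For part (ii), take $j=1$ and write $c_s=c_s^1$. Let $\zeta_1<\dots<\zeta_n$ be the sorted first coordinates, with $\zeta_0=0$. Let $V_i$ collect the other coordinates of the observation whose first coordinate is $\zeta_i$. Put $N=nG_{n1}$ and $Q(s,v)=\int_{[0,v]}c_s$. Then
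$$\sqrt n\,\alpha_n(\zeta_k,v)=S(k,v)+D(k,v),\tag{10}$$
where
$$S(k,v)=\sum_{i\le k}\{\mathbf 1(V_i\le v)-Q(\zeta_i,v)\},\qquad D(k,v)=\int_{(0,\zeta_k]}Q(s,v)\{dN(s)-n\,ds\}.$$
In the three steps below, $1\le k\le n$ and $v\in\{1/n,\dots,1\}^{d-1}$. All estimates hold simultaneously for these $n^d$ pairs, by a union bound.

#### First step: The conditionally centered term

Given $\zeta=(\zeta_1,\dots,\zeta_n)$, the $V_i$ are independent with densities $c_{\zeta_i}$, as observed by Bhattacharya (1974). Apply Lemma 1 conditionally to $Y_i=(i,\lceil nV_i\rceil)$. Let
$$f_v(s,y)=\{\mathbf 1(y\le v)-Q(s,v)\}\sqrt{c_s(y)}.$$
The conditional covariance of $S(k,v)$ and $S(k',v')$ is $\sum_{i\le k\wedge k'}\langle f_v(\zeta_i,\cdot),f_{v'}(\zeta_i,\cdot)\rangle$. By conditional gluing, the Gaussian vector of the lemma can thus be written
$$Z(k,v)=\sqrt n\int_{s\le k/n}f_v(\zeta_{\lceil ns\rceil},y)\,dW(s,y),$$
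where, given $\zeta$, $W$ is a Brownian sheet on $[0,1]^d$. In particular, $W$ is independent of $\zeta$. Define
$$\mathbb Z(t,v)=\int_{s\le t}f_v(s,y)\,dW(s,y).$$

The event that (5) holds for $j=1$ depends only on $\zeta$. On this event, $\zeta_{\lceil ns\rceil}\sim s$, and (8) gives
$$\|f_v(\zeta_{\lceil ns\rceil},\cdot)-f_v(s,\cdot)\|_2\le K\omega(s)^\gamma.$$
Given $\zeta$, the difference $Z(k,v)-\sqrt n\,\mathbb Z(k/n,v)$ is then centered Gaussian, with variance at most $KL^2\kappa^2$ by (4). Hence, whp,
$$|S(k,v)-\sqrt n\,\mathbb Z(k/n,v)|\le K(L^{d+5/2}+L^{3/2}\kappa).\tag{11}$$

#### Second step: Reducing $D$ to a weighted sum of spacings

Let $\nu=\lceil1/r\rceil$ and $p_l=\sin^2\{\pi(l-1/2)/(2\nu)\}$ for $l=1,\dots,\nu$. Let $p(t)$ be the node nearest to $t$, the smaller one in case of a tie. A second-order expansion of $\sin^2$ shows that $p(t)\sim t$ and $p_{l+1}\sim p_l$. Furthermore, $\sigma(p_l)=\frac12\sin\{\pi(l-1/2)/\nu\}$, so that $\omega(p_l)\le4/\min(l,\nu+1-l)$.

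Fix $v$ and set $q_i=Q\{p(i/n),v\}$. These weights are deterministic, and (8) implies
$$\sum_{i<n}|q_{i+1}-q_i|\le K\sum_{l\le\nu}l^{-\gamma}\le K\nu^{1-\gamma}(1+\log\nu)\le KL\kappa.\tag{12}$$
Let $H(s)=Q(s,v)-q_{N(s-)+1}$ for $s\le\zeta_n$, and $H(s)=0$ afterwards. Then
$$D(k,v)=\sum_{i\le k}q_i\{1-n(\zeta_i-\zeta_{i-1})\}+\int_{(0,\zeta_k]}H(s)\{dN(s)-n\,ds\}.\tag{13}$$

In its own filtration, the counting process $N$ has intensity $\lambda(s)=\{n-N(s-)\}/(1-s)$. The process $H$ is predictable and bounded by $1$. Under (5),
$$|H(s)|\le K\omega(s)^\gamma,\qquad|\lambda(s)-n|=\frac{|ns-N(s-)|}{1-s}\le\frac{Knr\{\sigma(s)+r\}}{1-s}.$$
Also, $\zeta_n\le1-n^{-a-1}$ whp. By (4), it follows that whp
$$\int_0^1|H|\,|\lambda-n|\,ds\le Knr^{1+\gamma}\int_0^{1-n^{-a-1}}\frac{ds}{1-s}\le KL^2\kappa,$$
and
$$\int_0^1H^2\lambda\,ds\le n\int_0^1H^2\,ds+\int_0^1|H|\,|\lambda-n|\,ds\le KL^2\kappa^2.$$
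The last integral on the left is the predictable variation of the martingale $\int H(dN-\lambda\,ds)$. By (F2), this martingale is uniformly bounded by $KL^{3/2}\kappa$ whp. The integral in (13) is therefore at most $KL^2\kappa$ in absolute value, whp.

#### Third step: Assembling the bridge

Take $\beta$ from (F1), conditionally independent of everything else given $\zeta$. Since $W$ is independent of $\zeta$, it is independent of $\beta$.

The terms in braces in the sum in (13) have partial sums $k-n\zeta_k$. By summation by parts, (F1) and (12), that sum is whp within $KL^2\kappa$ of
$$\sqrt n\int_0^{k/n}q_{\lceil ns\rceil}\,d\beta(s).$$
Now $|q_{\lceil ns\rceil}-Q(s,v)|\le K\omega(s)^\gamma$ by (8). Replacing the integrand by $Q(s,v)$ thus adds a centered Gaussian variable with variance at most $KL^2\kappa^2$. Together with (10), (11) and the second step, this shows that whp
$$|\alpha_n(\zeta_k,v)-\mathbb B(k/n,v)|\le K\varepsilon_n,\qquad\text{where}\quad\mathbb B(t,v)=\mathbb Z(t,v)+\int_0^tQ(s,v)\,d\beta(s).$$

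The two terms of $\mathbb B$ are independent centered Gaussian processes. Their covariances are
$$\int_0^{t\wedge t'}\{Q(s,v\wedge v')-Q(s,v)Q(s,v')\}\,ds$$
and
$$\int_0^{t\wedge t'}Q(s,v)Q(s,v')\,ds-C(t,v)C(t',v').$$
The sum is the covariance of a $C$-bridge; take a continuous version. Finally, (6) and (7) extend the bound from the grid to the cube. They also permit replacing $\zeta_n$ by $\xi_1(1)=1$, because $(\zeta_n,1]$ has empirical mass zero. ∎

### A.4 Proof of Proposition 2

Work under (5), fix $u$, and put $v_j=\xi_j(u_j)$, so that $v_j\sim u_j$. By (2),
$$\mathbb C_n(u)=T_1\cdots T_d\alpha_n(u)+\sqrt n\,\{C(v)-C(u)\}.$$
The $j$th margin of $T_1\cdots T_d\alpha_n$ at $u_j$ is within $n^{-1/2}$ of $\sqrt n(u_j-v_j)$. It is thus enough to show that
$$\Big|C(v)-C(u)-\sum_j\dot C_j(u)(v_j-u_j)\Big|\le KLr^{1+\gamma}.\tag{14}$$

If only coordinate $j$ of $u$ is changed, the linearization error is at most $K\omega(u_j)^\gamma|v_j-u_j|\le Kr^{1+\gamma}$. This follows from (8), or from the Lipschitz property of $C$ if $u_j\in\{0,1\}$. The sum of these $d$ separate increments differs from $C(v)-C(u)$ by at most
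$$\sum_{i<j}\Pr(U_{1i}\in I_i,\ U_{1j}\in I_j),$$
where $I_j$ is the interval between $u_j$ and $v_j$.

Fix $i<j$ and write $s=u_i$, $t=u_j$. If $\sigma(s)\wedge\sigma(t)\le r$, one of the two intervals has length at most $Kr^2$, which suffices. Otherwise, define
$$A_x=[s-x\sigma(s),s+x\sigma(s)],\qquad B_x=[t-x\sigma(t),t+x\sigma(t)],$$
and let $\mu(x)=\Pr(U_{1i}\in A_x,U_{1j}\in B_x)$. The probability to be bounded is at most $\mu(Kr)$.

Put $x_0=\{\sigma(s)\wedge\sigma(t)\}/4$. For $x\le x_0$, the interval $A_{2x}$ lies in $(0,1)$, and its image under $\ell$ has length at most $8x/\sigma(s)$. By (3), conditional probabilities given $U_{1i}$ vary by at most $K\{x/\sigma(s)\}^\gamma$ over $A_{2x}$. Hence, for every Borel set $B$,
$$\Pr(U_{1i}\in A_x,U_{1j}\in B)\le\tfrac12\Pr(U_{1i}\in A_{2x},U_{1j}\in B)+Kx^{1+\gamma}.$$
The same step in coordinate $j$ gives $\mu(x)\le\mu(2x)/4+Kx^{1+\gamma}$, and therefore
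$$\frac{\mu(x)}{x^{1+\gamma}}\le\frac{\mu(2x)}{(2x)^{1+\gamma}}+K,\qquad x\le x_0.$$
For $x>x_0$, uniformity of the margins gives $\mu(x)\le\min(1,8x^2)\le8x^{1+\gamma}$. At most $KL$ doublings lead from $Kr$ to this range. Thus $\mu(Kr)\le KLr^{1+\gamma}$, and (14) follows. ∎

### A.5 Proof of Lemma 1

#### First step: Embedding in Brownian motion

Let $J=\lceil\log_2n\rceil$ and $b=(J+1)^d$. Let $\mathcal R$ be the set of products of $d$ dyadic subintervals of $\{1,\dots,2^J\}$, so that $|\mathcal R|\le(4n)^d$. The vector $e(y)=(\mathbf 1(y\in R))_{R\in\mathcal R}$ has squared Euclidean norm $b$. Every lower orthant is a disjoint union of at most $b$ members of $\mathcal R$, whence
$$\mathbf 1(y\le k)=\langle w_k,e(y)\rangle\quad\text{with}\quad|w_k|^2\le b.$$
As $\mathcal R$ contains the singletons, the vectors $e(y)$ are linearly independent. They are the vertices of a simplex.

Start a process $M^i$ at $Ee(Y_i)$. Let it move as a standard Brownian motion in the smallest face that contains it, until it reaches the relative boundary of that face. Continue in the new face, and so on, until a vertex is reached at time $\tau_i$. Use independent Brownian motions for different $i$.

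Then $M^i$ is a bounded continuous martingale with $d\langle M^i\rangle_t=\Gamma^i_t\,dt$, where $\Gamma_t^i$ is an orthogonal projection. It is nonzero before $\tau_i$ and zero afterwards. Since $|M_t^i|^2-\int_0^t\operatorname{tr}\Gamma_s^i\,ds$ is a martingale, the conditional expectation of $(\tau_i-t)_+$ given the past at time $t$ is at most $b$. Markov's inequality, iterated over intervals of length $2b$, gives
$$\Pr(\tau_i>t)\le2^{1-t/(2b)}.\tag{15}$$
The barycentric coordinates of $M^i$ are bounded martingales, so $M^i_\infty$ has the law of $e(Y_i)$. One may assume that the two are equal.

Put $A_t=\sum_i\Gamma_t^i$ and $\bar A_t=EA_t$. The martingale $\sum_i(M^i-M^i_0)$ has bracket $\int A_t\,dt$. By Lévy's characterization, it equals $\int A_t^{1/2}dW_t$ for a standard Brownian motion $W$ on an enlarged space. Following Eldan et al. (2020), compare it with $\int\bar A_t^{1/2}dW_t$, and define
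$$Z(k)=\Big\langle w_k,\int_0^\infty\bar A_t^{1/2}\,dW_t\Big\rangle.$$
This vector is Gaussian, and it has the covariance of $S$ by Itô's isometry. The whole construction is measurable in the starting points.

#### Second step: Comparing the square roots

Fix $t$, drop it from the notation, and let $\delta=\|A^{1/2}-\bar A^{1/2}\|_{\rm op}$. For $\lambda>0$, put $P=(\bar A+\lambda)^{-1/2}$ and $H_i=P(\Gamma^i-E\Gamma^i)P$. Because $0\preceq P\Gamma^iP\preceq\lambda^{-1}$,
$$\|H_i\|_{\rm op}\le\lambda^{-1},\qquad\sum_iEH_i^2\preceq\lambda^{-1}P\bar AP\preceq\lambda^{-1}.$$
For $\lambda\ge\lambda_0>0$, (F3) gives $\|\sum_iH_i\|_{\rm op}\le(\lambda_0/\lambda)^{1/2}$ outside an event of probability at most $2|\mathcal R|e^{-3\lambda_0/8}$.

Take $\lambda_0$ to be a large multiple of $L$, and apply this bound to the numbers $\lambda=2^l\lambda_0\le n^2$. With probability at least $1-n^{-a-2}$,
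$$\pm(A-\bar A)\preceq(2\lambda_0/\lambda)^{1/2}(\bar A+\lambda)\qquad\text{for all }\lambda\in[\lambda_0,n^2].$$
Let $\Delta_\lambda=(\bar A+\lambda)^{-1}-(A+\lambda)^{-1}$. Inversion reverses the order of positive definite matrices, so on this event
$$\|\Delta_\lambda\|_{\rm op}\le2(2\lambda_0)^{1/2}\lambda^{-3/2},\qquad8\lambda_0\le\lambda\le n^2.$$
For all $\lambda>0$, one also has $\|\Delta_\lambda\|_{\rm op}\le\min(\lambda^{-1},n\lambda^{-2})$. Insert these bounds in the identity
$$A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty\lambda^{1/2}\Delta_\lambda\,d\lambda.$$
The ranges $\lambda<8\lambda_0$, $8\lambda_0\le\lambda\le n^2$ and $\lambda>n^2$ contribute at most $KL^{1/2}$, $KL^{3/2}$ and $1$, respectively. Hence, for each $t$,
$$\Pr(\delta_t>KL^{3/2})\le n^{-a-2}.\tag{16}$$

#### Third step: Bounding the error

One always has $\delta_t^2\le\max(\|A_t\|_{\rm op},\|\bar A_t\|_{\rm op})\le n$. By (15), $E\delta_t^2\le4n2^{-t/(2b)}$. Let $T=2b(a+1)\log_2n$. With the constant of (16),
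$$E\Big\{\int_0^T\delta_t^2\,\mathbf 1(\delta_t>KL^{3/2})\,dt+\int_T^\infty\delta_t^2\,dt\Big\}\le Tn^{-a-1}+12bn^{-a}.$$
The right side is at most $Kbn^{-a}$. By Markov's inequality, whp
$$\int_0^\infty\delta_t^2\,dt\le KL^3T+b\le KbL^4.$$
Now $S(k)-Z(k)$ is the terminal value of a continuous martingale whose bracket is at most $|w_k|^2\int_0^\infty\delta_t^2\,dt$. By (F2) and a union bound, $\max_k|S(k)-Z(k)|\le KbL^{5/2}$ whp. As $b\le KL^d$, the lemma follows. ∎

### A.6 Proof of Theorem 2

The upper bound follows from Theorem 1 with $a=2$. On the exceptional event, use $\|\mathbb C_n\|\le\sqrt n$, $E\|\mathbb B_n\|^2\le K$ and the Cauchy–Schwarz inequality.

For the lower bound with $\gamma=1$, take the independence copula and $u=(1/2,1/2,1,\dots,1)$. Then $\mathcal D\mathbb B(u)$ is $\mathcal N(0,1/16)$, while $\mathbb C_n(u)$ lies in a lattice of span $n^{-1/2}$. The expected distance from this normal variable to any such lattice is at least $kn^{-1/2}$.

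For $\gamma<1$, let $g(t)=1-|2t-1|^{1+\gamma}$ and
$$C(u)=\{u_1u_2+\theta g(u_1)g(u_2)\}\,u_3\cdots u_d.$$
The density is $1+\theta g'(u_1)g'(u_2)$, and $g'$ is Hölder of order $\gamma$. Thus $C\in\mathcal H(\gamma,M)$ for small $\theta>0$.

Let $l=\lfloor n/2\rfloor$ and $u=(l/n,l/n,1,\dots,1)$. Let $\eta_j$ be the $l$th smallest of $U_{2j},\dots,U_{nj}$, which is a Beta$(l,n-l)$ variable with mean $l/n$. Since $R_{1j}\le l$ exactly when $U_{1j}<\eta_j$, one has $EC_n(u)=EC(\eta_1,\eta_2,1,\dots,1)$. As $0\le g\le1$,
$$\begin{aligned}EC_n(u)-C(u)&\le\operatorname{cov}(\eta_1,\eta_2)+\theta\{Eg(\eta_1)-g(l/n)^2\}\\&=-\theta E|2\eta_1-1|^{1+\gamma}+O(1/n).\end{aligned}$$
The variable $\sqrt n(2\eta_1-1)$ is asymptotically standard normal, so Fatou's lemma gives $|E\mathbb C_n(u)|\ge kn^{-\gamma/2}$ for large $n$. Because $\mathcal D\mathbb B(u)$ is centered, the same lower bound holds for $W_n(C)$. ∎

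### A.7 Proofs of the corollaries

*Corollary 1.* Both $\|\phi_{mk}\|$ and the total variation of $\mu_{mk}$ are at most $K2^{|m|/2}$. A bounded number of the $\phi_{mk}$ are nonzero at any point. Hence $\|\Pi_mf\|\le K2^{|m|}\|f\|$, and the first bound follows from Theorem 1.

For the second bound, it remains to control $n^{-1/2}\Pi_m$ applied to each function $\dot C_j(u)\alpha^*_{nj}(u_j)$. Its integral against $\mu_{mk}$ is $\int\alpha^*_{nj}h\,d\mu^j$. Here $\mu^j$ is the $j$th factor of $\mu_{mk}$, and $h(t)$ is the integral against $c_t^j$ of the other $d-1$ factors of $\phi_{mk}$. The supremum and the Lipschitz constant of $h$ are at most $K2^{(m_j-|m|)/2}$.

The measure $\mu^j$ has total variation at most $K2^{m_j/2}$ and is carried by an interval of length at most $K2^{-m_j}$. Either its total mass is zero, or this interval contains the origin, where $\alpha^*_{nj}$ vanishes. In both cases the integral is at most the total variation times the oscillation of $\alpha^*_{nj}h$ over the interval. By (5) for the new sample,
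$$\Big|\int\alpha^*_{nj}h\,d\mu^j\Big|\le K2^{m_j-|m|/2}\{(2^{-m_j}L)^{1/2}+Ln^{-1/2}\}.$$
Multiplication by $K2^{|m|/2}n^{-1/2}$ gives the result.

*Corollary 2.* The function $F(x)=\Pr\{\Psi(\mathcal D\mathbb B)\le x\}$ is log-concave, because Gaussian measures are log-concave (Borell, 1974). Moreover,
$$F(x_0/4)\ge p_0=\Pr\{(d+1)\|\mathbb B\|\le x_0/4\}>0.$$
On $[x_0/2,\infty)$, the slope of $\log F$, and hence that of $F$, is thus at most $4\log(1/p_0)/x_0$. By Theorem 1,
$$F(x-K\varepsilon_n)-K/n\le\Pr\{\Psi(\mathbb C_n)\le x\}\le F(x+K\varepsilon_n)+K/n.$$
This proves the claim when $K\varepsilon_n\le x_0/2$. Otherwise it holds after enlarging the constant. ∎
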